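# ReLU Networks with a Skip Connection Have No Spurious Local Minima for Almost All Well-Conditioned Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the input $x\in\mathbb R^d$ be standard Gaussian, and let the label come from a ReLU network with $m\le d$ hidden units and positive output weights. We fit it with $m$ hidden units and an affine skip connection, under the ordinary squared loss. Prescribe any singular values for the teacher whose ratio is below an absolute constant larger than one. For all but an $e^{-m}$ fraction of such teachers, we prove:

1. Every local minimum of the population risk is global and recovers the teacher.
2. Every other critical point is a strict saddle.

In particular, this holds for teachers with independent Gaussian weights whose width is a constant fraction of the dimension. No regularizer, surrogate objective or extra hidden unit is used.

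## 1 Introduction

Ge, Lee and Ma [GLM17] asked how models and objectives can be designed so that local search provably succeeds. For one-hidden-layer networks they constructed a quartic objective without spurious local minima. Their experiments suggested that much less design is needed. Least squares already succeeded, with far smaller batches, once the student's ReLU was replaced by its Hermite components of degrees two and four. They could not analyze that loss, and conjectured that it is benign for teachers in general position.

We prove a theorem of this kind for an actual ReLU network.

### 1.1 Setup and known obstacles

Let $x\sim\mathcal N(0,I_d)$ and
$$y=\sum_{j=1}^m \mathrm{ReLU}(\langle w_j^\star,x\rangle)+\text{noise},$$
where the noise is independent, centered and of finite variance. Positive output weights are absorbed into the rows $w_j^\star$ of the *teacher* $W^\star\in\mathbb R^{m\times d}$. The student and its risk are
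$$\hat y=c_0+\langle u_0,x\rangle+\sum_{i=1}^m\mathrm{ReLU}(\langle w_i,x\rangle),\qquad f(c_0,u_0,W)=\mathbb E(\hat y-y)^2 .$$

Without the affine term, spurious local minima exist even for orthonormal teachers [SS18]. In [GLM17] the risk is expanded as a sum of tensor decomposition losses of all orders. The affine term deletes orders zero and one and leaves the others unchanged.

### 1.2 Our contributions

We show that $f$ has no spurious local minima for almost all teachers of condition number at most $1+\varepsilon_0$, where $\varepsilon_0$ depends on neither $m$ nor $d$.

Such a statement is not a perturbation of the orthonormal case. For an orthonormal teacher, a rescaled Hadamard matrix is a saddle whose negative curvature is only of order $1/m$. A Gaussian teacher with $m$ proportional to $d$ is at constant spectral distance, and at Frobenius distance of order $\sqrt m$, from every orthonormal teacher. Its neurons also never decouple: those already learned exert forces on the rest. Much of the proof shows that these effects cannot stabilize a saddle.

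### 1.3 Related work

Spurious minima of ReLU teacher–student networks are studied in [SS18, AF21, HLS26]. Positive results concern local convergence [ZSJ+17, ZGJ21], over-parameterized dynamics [LMZ20], quadratic activations [DL18] and designed objectives [GLM17, GMOV19]. Absorbing the linear part of ReLU into a separate linear term appears in [ZGJ21].

The closest result is by Zimmermann, Grillo, Balakin and Loho [ZGBL26]. They show that a linear skip removes spurious minima when the teacher's neurons lie in a *plane*, for every student at least as wide as the teacher. They also confine local minima to the teacher's span, of which Lemma 4.2 is a simple analogue. Our teachers have arbitrary rank, while our student has exactly the teacher's width.

Boumal [Bou24] and Jin [Jin26] proved that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group. The largest-entry pivot in Section 5.2 and the rank-two rotations in Section 7 build on the escape direction of [Jin26].

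### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $e_i$ for the standard basis. The rows of $V$ indexed by $I$ form $V_I$, and $V_{IJ}$ is a submatrix.

Constants $C$ and $O(\cdot)$ are absolute. A scalar, vector or matrix is $o(1)$ if its norm $\|\cdot\|$ is bounded by a function of $\varepsilon$ alone that tends to zero with $\varepsilon$. We take $\varepsilon$ small enough for strict numerical inequalities to absorb such terms.

We often use the Schur test: a matrix whose absolute row and column sums are at most $t$ has norm at most $t$.

## 2 Main Results

Call a teacher *benign* if the following hold.

1. Every local minimum of $f$ is global, and its rows $w_i$ are the $w_j^\star$ up to order and sign.
2. At every other critical point with nonzero rows, $\nabla^2f$ has a negative eigenvalue.

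Signs cannot be identified, because the skip connection absorbs a sign flip.

**Theorem 2.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $m\le d$. Let $\Lambda$ be a positive diagonal $m\times m$ matrix of condition number at most $1+\varepsilon_0$. Let $W^\star W^{\star\top}=O\Lambda^2O^\top$, where $O$ is a uniformly random orthogonal matrix. Then $W^\star$ is benign with probability at least $1-e^{-m}$.*

*Moreover, every teacher with $\|W^\star W^{\star\top}-I\|_F\le\varepsilon_0$ is benign.*

**Corollary 2.2.** *There is an absolute constant $c>0$ such that, for $m\le cd$, a teacher with independent $\mathcal N(0,1/d)$ entries is benign with probability at least $1-2e^{-m}$.*

*Proof.* The law of $W^\star W^{\star\top}$ is orthogonally invariant. The singular values of $W^\star$ lie within $3\sqrt{m/d}$ of $1$ with probability at least $1-2e^{-2m}$ [DS01]. Condition on them and apply Theorem 2.1. ∎

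## 3 Overview: Landscape Analysis

We fix a second-order stationary point and proceed in three stages.

**Each neuron is aligned or diffuse (Section 5).** The student matrix is well conditioned. Each of its neurons is either close to a teacher neuron or weakly correlated with all of them. This stage applies to every well-conditioned teacher.

**Randomness enters through a convex problem (Section 6).** Given the set of unmatched teachers, a strongly convex problem approximates the student up to a rotation of its diffuse neurons. The solution is Lipschitz in the teacher, so concentration of measure controls all $2^m$ sets at once.

**There are no diffuse neurons (Section 7).** We average the Hessian over rotations of the diffuse neurons. The learned neurons turn out to repel them, which has the favorable sign. The remaining terms are controlled by a nuclear norm bound on the Lagrange multipliers, itself a consequence of second-order optimality.

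## 4 Analytic Formulas for the Risk and Its Derivatives

### 4.1 The reduced loss

Define
$$k(\rho)=\rho\arcsin\rho+\sqrt{1-\rho^2}-1=\tfrac12\rho^2+\varphi(\rho),\qquad \psi(\rho)=\varphi'(\rho)/\rho,\qquad \omega=\varphi''-\psi .$$
Here $\varphi=\rho^4/24+\rho^6/80+5\rho^8/896+\cdots$ has positive coefficients, so $\varphi''\ge3\psi$. Put
$$\theta=k(1)=\psi(1)=\tfrac\pi2-1,\qquad \alpha=\tfrac1{2\theta}=0.8759\ldots,\qquad \tau=1-\alpha=2\varphi(1)\alpha=0.1240\ldots$$
We have $\rho^2/2\le k(\rho)\le\theta\rho^2$ and $2k(\rho)\le\rho k'(\rho)$.

Write $w_i=a_ib_i$ and $w_j^\star=a_j^\star b_j^\star$, with unit vectors $b_i,b_j^\star$ and nonnegative weights. Set $G_{il}=\langle b_i,b_l\rangle$ and $X_{ij}=\langle b_i,b_j^\star\rangle$. Let $V$ have rows $v_i=\sqrt{a_i}\,b_i$, and let $M=V^\top V$. Define $V^\star$ and $M^\star$ likewise.

We have $\mathrm{ReLU}(t)=(t+|t|)/2$ and $\mathrm{Cov}(|\langle b,x\rangle|,|\langle b',x\rangle|)=\frac2\pi k(\langle b,b'\rangle)$ [CS09]. Hence
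$$f=\tfrac1\pi L+(\mathbb E[\hat y-y])^2+\|\mathbb E[(\hat y-y)x]\|^2+\text{const},$$
where $L=\frac\pi4\mathrm{Var}\big(\sum_i|\langle w_i,x\rangle|-\sum_j|\langle w_j^\star,x\rangle|\big)$. Explicitly,
$$L=\tfrac14\|M-M^\star\|_F^2+\tfrac{\varphi(1)}2\sum_i a_i^2+\sum_{i<l}a_ia_l\varphi(G_{il})-\sum_{i,j}a_ia_j^\star\varphi(X_{ij})+\text{const}.\tag{4.1}$$
The two expectations can replace $c_0,u_0$ as coordinates, so it suffices to study $L$.

Near $\rho=\langle b,b'\rangle=\pm1$, the only nonsmooth part of $k$ is a smooth multiple of $\|b\mp b'\|^3$. Thus $L$ is $C^2$ wherever all rows are nonzero. Call such a point *stable* if $\nabla L=0$ and $\nabla^2L\succeq0$.

**Lemma 4.1.** *Every local minimum of $L$ is stable.*

*Proof.* Let $\Phi(b)=\sum_la_lk(\langle b,b_l\rangle)-\sum_ja_j^\star k(\langle b,b_j^\star\rangle)$, and suppose a row vanishes. Moving that row shows $\Phi\ge0$ on the sphere. Rescaling a nonzero row shows $\Phi(b_l)=0$. Hence $2L=-\sum_ja_j^\star\Phi(b_j^\star)\le0$. This is impossible, since the teacher has kinks along $m$ hyperplanes and the student along fewer. ∎

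### 4.2 Optimality conditions

From now on $W$ is stable. Stationarity in $a_i$ reads
$$\theta a_i+\sum_{l\ne i}a_lk(G_{il})=\sum_ja_j^\star k(X_{ij}).\tag{4.2}$$
Define
$$t_i=\sum_ja_j^\star k'(X_{ij})b_j^\star-b_i,\qquad r_i=\langle t_i,b_i\rangle,\qquad t_i^\perp=t_i-r_ib_i,\qquad \kappa_i=\sum_{l\ne i}a_lG_{il}k'(G_{il}).$$
Let $T$ have rows $\sqrt{a_i}\,t_i$. Let $Z$ be the symmetric matrix with $Z_{ii}=r_i-\kappa_i$ and $Z_{il}=\sqrt{a_ia_l}\,k'(G_{il})$. Stationarity in $b_i$ reads
$$\sum_{l\neq i}a_lk'(G_{il})b_l=t_i^\perp+\kappa_ib_i,\qquad\text{equivalently}\qquad ZV=T.\tag{4.3}$$

Move each $v_i$ along a great circle with velocity $\Delta_i\perp b_i$. The second derivative of $L$ is
$$\langle(Z+I)\Delta,\Delta\rangle+\mathcal G(\Delta)-\sum_{i,j}a_j^\star k''(X_{ij})\langle\Delta_i,b_j^\star\rangle^2\ \ge0,\tag{4.4}$$
where
$$\mathcal G(\Delta)=\sum_{i<l}k''(G_{il})\big(\langle\Delta_i,v_l\rangle+\langle v_i,\Delta_l\rangle\big)^2 .$$
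Terms containing $k''(\pm1)$ are zero by continuity.

**Lemma 4.2.** *Every $b_i$ lies in the span of the teacher.*

*Proof.* Otherwise some $\nu'$ orthogonal to the teacher has $z=V\nu'\ne0$, and (4.3) gives $(Z+I)z=0$. By counting dimensions, some $\nu$ is orthogonal to every $b_i$ but not to every $b_j^\star$. Then $\Delta=z\nu^\top$ violates (4.4). ∎

We may therefore assume $d=m$. After a rotation and a rescaling, $W^\star$ is symmetric positive definite. **For the rest of the paper, $\|W^\star-I\|\le\varepsilon$.**

### 4.3 First consequences

Since $k''=1+\varphi''$ and $M^\star=I+o(1)$, inequality (4.4) becomes
$$0\le\langle Z\Delta,\Delta\rangle+\mathcal G(\Delta)-\sum_{i,j}a_j^\star\varphi''(X_{ij})\langle\Delta_i,b_j^\star\rangle^2+o(1)\|\Delta\|_F^2 .\tag{4.5}$$
Since $\sum_jX_{ij}^2=1+o(1)$, equation (4.2) gives
$$a_i\le1+o(1),\qquad \sum_la_lG_{il}^2\le2\theta+o(1),\qquad 2\theta a_i+\kappa_i\ge1-o(1).\tag{4.6}$$

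For $c\in[0,1]$, always write $s=\sqrt{1-c^2}$, and define
$$N(c)=\begin{cases}\psi(c)/2,&c^2\le\frac12,\\ cs\,\psi(c),&c^2>\frac12,\end{cases}\qquad \zeta(c)=\theta-1-\psi(c)+\frac{k(c)}{\theta c^2}.$$
Lemma A.1 collects the estimates we need for these functions.

Let $c_i=\max_j|X_{ij}|$. Up to $o(1)$, the numbers $r_i$ and $\|t_i^\perp\|^2$ are the mean and variance of $\psi(X_{ij})$ under the weights $X_{ij}^2$. To this accuracy the mean lies in $[c_i^2\psi(c_i),\psi(c_i)]$, and the variance is at most $r_i(\psi(c_i)-r_i)$. Hence
$$\|t_i^\perp\|\le N(c_i)+o(1)\le0.1 .\tag{4.7}$$

Finally, (4.2) yields the exact decomposition
$$Z=VV^\top-\mathrm{diag}(1-\theta+\zeta_i)-E,\qquad \zeta_i=\theta-1-r_i+\tfrac1\theta\sum_ja_j^\star k(X_{ij}),\tag{4.8}$$
where
$$E_{il}=-\sqrt{a_ia_l}\,\varphi'(G_{il}),\qquad E_{ii}=\sum_{l\ne i}a_l\big(G_{il}k'(G_{il})-k(G_{il})/\theta\big).$$
Lemma A.1(c) and $2\sqrt{a_ia_l}|z_iz_l|\le a_lz_i^2+a_iz_l^2$ show that $0\preceq E\preceq2\,\mathrm{diag}(E_{ii})$. Also $\zeta_i=\sum_jX_{ij}^2\zeta(|X_{ij}|)+o(1)$. By Lemma A.1(b),
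$$0.447\ge\zeta_i\ge\zeta(c_i)-o(1)\ge15\|t_i^\perp\|^2-o(1).\tag{4.9}$$

## 5 Structure of Stable Points

### 5.1 Step 1: The student is well conditioned

Let $\sigma$ be the least singular value of $V$.

**Lemma 5.1.** *The matrix $V$ is invertible, $\kappa_i\le0.388$, and $|G_{il}|\le0.8$ for $i\ne l$. If $(u_i)$ is the basis dual to $(b_i)$, then*
$$\|u_i-b_i\|\le\|t_i^\perp\|/\sigma^2,\qquad \kappa_i\le\|t_i^\perp\|^2/\sigma^2 .\tag{5.1}$$

*Proof.* Take $i=1$. Choose a unit vector $\nu\perp b_2,\dots,b_m$ with $h=\langle\nu,b_1\rangle\ge0$, and a unit vector $z=(z_1,z')$ with $V^\top z\in\mathbb R\nu$. Then $\|V^\top z\|^2=a_1z_1^2h^2$.

Use $\Delta=z\nu^\top-z_1h\,e_1b_1^\top$. By (4.6), up to $o(1)$ we have $a_1+\kappa_1\le\pi\theta$ and $\sum_{l>1}Z_{1l}^2\le(\pi\theta/2)^2$. Thus (4.8) gives
$$\begin{aligned}\langle Z\Delta,\Delta\rangle&=z^\top Zz-h^2z_1^2Z_{11}-2h^2z_1\sum_{l>1}Z_{1l}z_l\\&\le\theta-1+\pi\theta h^2\big(z_1^2+|z_1|\|z'\|\big)+o(1).\end{aligned}$$
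Since $G_{1l}^2\le1-h^2$,
$$\mathcal G(\Delta)\le h\sum_{l>1}\big(\sqrt{a_1}z_l-z_1\sqrt{a_l}G_{1l}\big)^2\le2\theta h+o(1).$$
Now (4.5) gives $0.429\le1.142h+2.17h^2$, so $h>1/4$. This holds for every neuron, so $V$ is invertible and $\|u_i-b_i\|\le\sqrt{15}$.

Pairing (4.3) with $u_i$ gives $\kappa_i=-\langle t_i^\perp,u_i-b_i\rangle$. Therefore
$$\sigma^2\|u_i-b_i\|^2\le\|V(u_i-b_i)\|^2=\sum_{l\ne i}a_lG_{il}^2\le\kappa_i\le\|t_i^\perp\|\,\|u_i-b_i\| .$$
This proves (5.1) and $\kappa_i\le0.388$. By (4.6), $a_l\ge0.536$. Hence $G_{il}\arcsin G_{il}\le0.724$, which forces $|G_{il}|\le0.8$. ∎

Fix unit singular vectors $v,z$ with $Vv=\sigma z$.

**Lemma 5.2.** *We have $\sigma^2\ge1/7$, and*
$$\kappa_i\le0.07,\quad a_i\ge0.814,\quad|G_{il}|\le0.3\ \ (i\ne l),\quad\|E\|\le0.02,\quad\|M\|\le1.163 .$$
*If $\sigma^2\le0.18$, then also*
$$3\sigma^2\ge1-\theta+\sum_iz_i^2\big(\zeta_i-6\|t_i^\perp\|^2\big)-o(1).\tag{5.2}$$

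*Proof.* Put $y_i=\langle b_i,v\rangle$, $\beta_i=a_i+\kappa_i\ge0.875$ and $g=\max_{i\ne l}|G_{il}|$. Use $\Delta_i=\sqrt{a_i}\,y_i(v-y_ib_i)$.

The matrix $V^\top\Delta=\sigma^2vv^\top-\sum_ia_iy_i^2b_ib_i^\top$ is symmetric. Expanding the squares and using $\sum_la_lG_{il}^2\le\beta_i$ gives
$$\max\big(\|V^\top\Delta\|_F^2,\|\Delta V^\top\|_F^2\big)\le\sigma^4+\sum_ia_iy_i^4(\beta_i-2\sigma^2).$$
The velocity of $G_{il}$ is $2y_iy_l-G_{il}(y_i^2+y_l^2)$. Splitting $k''=1+\varphi''$ therefore gives
$$\mathcal G(\Delta)\le\|V^\top\Delta\|_F^2+\|\Delta V^\top\|_F^2+C_g\sum_ia_iy_i^4\kappa_i,\qquad C_g=2(1+g)^2\varphi''(g)/g^2 .$$
By (4.8),
$$\langle Z\Delta,\Delta\rangle\le\|V^\top\Delta\|_F^2-\sum_i(1-\theta+\zeta_i)a_iy_i^2(1-y_i^2).$$
Also $1-\theta+\zeta_i\le\beta_i+o(1)$ by (4.2). Substitute these bounds into (4.5) and divide by $\sigma^2$:
$$3\sigma^2\ge1-\theta+\sum_iz_i^2(\zeta_i-\eta_i)-o(1),\qquad \eta_i=y_i^2(4\beta_i-6\sigma^2+C_g\kappa_i).\tag{5.3}$$

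To bound $y_i$, pair (4.3) with $v$ and use (5.1):
$$|(\beta_i-\sigma^2)y_i|=\Big|\langle t_i^\perp,v\rangle-\sum_{l\ne i}a_l\varphi'(G_{il})y_l\Big|\le(1+\psi(g))\|t_i^\perp\| .\tag{5.4}$$
Lemma 5.1 gives $\psi(g)\le0.16$ and $C_g\kappa_i\le2.62$. If $\sigma^2<1/7$, then
$$\eta_i\le1.16^2\Big(\frac4{0.732}+\frac{2.62}{0.732^2}\Big)\|t_i^\perp\|^2\le14\|t_i^\perp\|^2 .$$
By (4.9) and (5.3), $3\sigma^2\ge0.429>3/7$, a contradiction.

Now (5.1) and (4.6) give the stated bounds on $\kappa_i$, $a_i$ and $G_{il}$. In turn, $\psi(g)\le0.0157$ and $E_{ii}\le0.14\kappa_i$, so $\|E\|\le0.02$. Moreover $C_g\kappa_i\le0.13<2\sigma^2$. When $\sigma^2\le0.18$, (5.4) then gives $\eta_i\le6\|t_i^\perp\|^2$, which proves (5.2).

It remains to bound $\|M\|$. Take top singular vectors with $V\hat v=\|V\|\hat z$, and let $\bar r=\sum_{i,j}\hat z_i^2X_{ij}^2\psi(X_{ij})$. Note that
$$t_i=\sum_j\varphi'(X_{ij})w_j^\star+(M^\star-I)b_i,\qquad \sum_ia_i\psi(X_{ij})\le\theta\|M\| .$$
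Cauchy–Schwarz gives $\hat z^\top Z\hat z=\hat z^\top T\hat v/\|V\|\le\sqrt{\theta\bar r}+o(1)$. On the other hand, (4.8) gives $\hat z^\top Z\hat z\ge\|M\|+\bar r-1.02-o(1)$. Hence $\|M\|\le1.02+\theta/4+o(1)\le1.163$. ∎

The same formula for $t_i$ and the Schur test now give, in spectral norm,
$$T=\big(\sqrt{a_i}\,\varphi'(X_{ij})\big)_{ij}+o(1).\tag{5.5}$$

### 5.2 Step 2: Every neuron is aligned or diffuse

We turn one neuron toward its closest teacher and rotate all the others rigidly, using the dual vector. The quadratic part of the kernel then cancels.

**Lemma 5.3.** *Suppose $X_{11}=c_1=c$. Write $u=u_1$ and $S=a_1^{-1}\sum_{l>1}a_lX_{l1}^2\psi(X_{l1})$. Then*
$$s^3\big(1-s-s\psi(c)\big)\le0.45\kappa_1^2+\big(\|u\|^2-3\langle u,b_1^\star\rangle^2\big)S+o(1).\tag{5.6}$$

*Proof.* Let $p=b_1^\star-cb_1$, and let $\chi$ be $Vb_1^\star$ with its first entry set to zero. Use $\Delta=\sqrt{a_1}\,e_1p^\top-\chi u^\top$.

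Put $\eta=\psi(c)-Z_{11}\ge-o(1)$. Applying $ZV=T$ to $b_1^\star$ gives
$$(Z\chi)_1=\sqrt{a_1}\,c\eta+o(1),\qquad \chi^\top Z\chi=a_1(S-c^2\eta)+o(1).$$
Consequently,
$$a_1^{-1}\langle Z\Delta,\Delta\rangle=s^2Z_{11}+\|u\|^2S-\eta\big(\|p+c(u-b_1)\|^2+c^2-s^2\big)+o(1).$$
With $r'=\sum_{j>1}X_{1j}^2\psi(X_{1j})$, this is at most
$$s^4\psi(c)+c^2r'-c^2\kappa_1+\|u\|^2S+o(1).$$

The velocity of $G_{1l}$ is $-cG_{1l}$, and the other student correlations have velocity zero. Since $\omega(\rho)\le0.363\rho^2$ for $|\rho|\le0.3$,
$$a_1^{-1}\mathcal G(\Delta)=c^2\kappa_1+c^2\sum_{l>1}a_lG_{1l}^2\omega(G_{1l})\le c^2\kappa_1+0.45\kappa_1^2 .$$

In the subtracted sum of (4.5), keep only the terms with $i=1$ or $j=1$. After division by $a_1$, they are at least
$$s^4\varphi''(c)+c^2r'+3\langle u,b_1^\star\rangle^2S-o(1).$$
Combine the three estimates and use $\varphi''(c)=1/s-1$. ∎

Let $A=\{i:1-c_i^2\le0.09\}$ be the set of *aligned* neurons. Its complement $D$ is the set of *diffuse* neurons.

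**Proposition 5.4.** *After permuting the student's rows and flipping their signs, $X_{ll}=1-o(1)$ for $l\in A$. Every other entry of $X$ is $o(1)$, and every $\kappa_i$ is $o(1)$.*

*Proof.* Let $B$ be the coefficient of $S$ in (5.6), and abbreviate $\psi=\psi(c)$. If $\sigma^2\ge1/K$ with $K\le7$, and $c^2\ge1/2$, then (4.7) and (5.1) give
$$B\le1-c^2\big[3(1-Ks^2\psi)^2-(Ks\psi)^2\big]+o(1).\tag{5.7}$$
We use Lemma A.1(a) throughout.

*(a) Aligned neurons.* Suppose $s\le0.4$ and $B\le0$. The left side of (5.6) is at least $0.49s^3$. The right side is at most $0.45\cdot49s^4\psi^4+o(1)\le0.2s^3+o(1)$. Hence $s=o(1)$.

For $s\le0.3$ and $K=7$, the bracket in (5.7) exceeds $1.2$, so $B<0$. Every $l\in A$ therefore has $c_l=1-o(1)$. By (5.1) and (4.2), $\kappa_l=o(1)$ and $a_l=1+o(1)$.

In particular, distinct aligned neurons are close to distinct teachers. Relabel so that $X_{ll}=1-o(1)$. All other entries in row $l$ and column $l$ of $X$ are $o(1)$. By (5.5) and the Schur test, the columns of $T$ indexed by $A$ agree with those of $\theta I$ up to $o(1)$ in spectral norm.

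*(b) Improvement to $\sigma^2>0.18$.* Suppose not, and put $\bar\zeta=\sum_iz_i^2\zeta_i$. On $A$, both $\zeta_i$ and $t_i^\perp$ are $o(1)$. On $D$ we have $\zeta_i\ge0.22$, so $6\|t_i^\perp\|^2\le\frac3{11}\zeta_i$. Thus (5.2) gives $\bar\zeta\le0.153$, whence $\|z_A\|^2\ge0.3$. By (a),
$$\|T^\top z\|^2\ge0.3\,\theta^2-o(1)>0.097 .$$

On the other hand, write $Zz=\beta z+z_\perp$ with $z_\perp\perp z$. By (4.8), (4.9) and $0\preceq E\preceq0.02I$,
$$|\beta|\le0.603-\sigma^2,\qquad\|z_\perp\|\le\sqrt{0.153\,(0.447-0.153)}+0.01+o(1)<0.223 .$$
Therefore
$$\|T^\top z\|^2=\|V^\top Zz\|^2\le\sigma^2\beta^2+1.163\|z_\perp\|^2<0.033+0.058,$$
a contradiction. We may now take $K=50/9$.

*(c) Diffuse neurons.* For $s\le0.4$, the bracket in (5.7) now exceeds $1.3$. So $B<0$, and (a) shows that every diffuse neuron has $s>0.4$.

We claim that $B\le s^2+o(1)$. For $c^2\ge1/2$, the bracket is at least $3(1-0.3223)^2-0.36>1$. For $c^2\le1/2$, we have $\psi\le0.2215c^2$, so $\|u-b_1\|\le0.616c^2+o(1)$. This gives $\langle u,b_1^\star\rangle\ge0.692c-o(1)$, and the claim follows again.

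Apply Lemma 5.3 to a largest entry $c$ of $|X|$ in the diffuse rows. Unless $c=o(1)$ already, part (a) shows that it is also largest in its column. Hence
$$S\le\psi\big(\|M\|/a_1-c^2\big)\le\psi\,(0.43+s^2).$$
Also $0.45\kappa_1^2\le13.9s^4\psi^4+o(1)\le0.05s^2\psi+o(1)$. Substituting into (5.6),
$$s^2(1-s)\big[s-(0.48+2s^2)(0.571-0.237s)\big]\le o(1).$$
The bracket is increasing and exceeds $0.019$ at $s=0.4$. Thus $c=o(1)$. Finally, (5.1) gives $\kappa_i=o(1)$ on $D$. ∎

### 5.3 Step 3: Block structure in spectral norm

After relabeling, $D$ also indexes the unmatched teachers.

**Proposition 5.5.** *Up to $o(1)$ in spectral norm, $V_{AA}=I$, $V_{AD}=0$, $V_{DA}=0$, and $V_{DD}/\sqrt\alpha$ is orthogonal.*

*Proof.* Proposition 5.4 gives $E=o(1)$, and $1-\theta+\zeta_i=\alpha+o(1)$ on $D$. So $ZV=T$ becomes
$$V_D(M-\alpha I)=o(1),\qquad V_A\big(M+(\theta-1)I\big)=\theta I_A+o(1).$$
Multiplying the first equation by $V^{-1}$ gives $V_DV_D^\top=\alpha I+o(1)$ and $V_DV_A^\top=o(1)$. Multiplying the second by $V_D^\top$ then gives $V_{DA}=o(1)$. Thus $V_{DD}/\sqrt\alpha$ is nearly orthogonal, and $V_DV_A^\top=o(1)$ forces $V_{AD}=o(1)$.

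What remains is
$$V_{AA}\big(V_{AA}^\top V_{AA}+(\theta-1)I\big)=\theta I+o(1).$$
Every singular value $t$ of $V_{AA}$ therefore satisfies $t|t^2+\theta-1|=\theta+o(1)$. Since $(1-\theta)^{3/2}<\theta$, this forces $t=1+o(1)$. Substituting back gives $V_{AA}=I+o(1)$. ∎

## 6 Almost All Teachers Are Regular

In this section $D\subseteq[m]$ is arbitrary, $A$ is its complement, and $n=|D|$. For an $m\times m$ matrix $U$ with rows $U_l$, define
$$\mathcal E_D(U)=\tfrac14\|U^\top U-M^\star\|_F^2+\tfrac{\varphi(1)}{2n}\|U_D\|_F^4+\sum_{l\in A}\Big[\tfrac{\varphi(1)}2\|U_l\|^4-a_l^\star\|U_l\|^2\varphi\Big(\tfrac{\langle U_l,b_l^\star\rangle}{\|U_l\|}\Big)\Big].$$
The middle term is omitted when $n=0$. With $\Sigma=U_D^\top U_D$, also define
$$\xi_j(U)=\alpha^{-1}\,b_j^{\star\top}\Sigma\big(\Sigma-\tfrac{\mathrm{tr}\,\Sigma}nI\big)b_j^\star,\qquad j\in D .$$
Both are unchanged if $U_D$ is multiplied on the left by an orthogonal matrix.

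Let $U^0$ be diagonal, with entries $1$ on $A$ and $\sqrt\alpha$ on $D$. For a small absolute constant $\varepsilon_1$, let $\mathcal K_D$ be the convex set of $U$ with $U_{DD}$ symmetric and $\|U-U^0\|\le\varepsilon_1$.

**Lemma 6.1.** *On $\mathcal K_D$, with the Frobenius norm, $\mathcal E_D$ is $0.26$-strongly convex and $\xi$ is $2.01\sqrt\alpha$-Lipschitz. The minimizer $\bar U$ of $\mathcal E_D$ over $\mathcal K_D$ is a $C$-Lipschitz function of $W^\star$ in Frobenius norm.*

*Proof.* At $U=U^0$ and $W^\star=I$, the Hessian in a direction with $\Delta_{DD}$ symmetric is at least
$$4\varphi(1)\|\Delta_{AA}\|_F^2+2\alpha\|\Delta_{DD}\|_F^2+\|\Delta_{AD}+\sqrt\alpha\,\Delta_{DA}^\top\|_F^2+(\theta-\tau)\|\Delta_{AD}\|_F^2+\tau\|\Delta_{DA}\|_F^2 .$$
Here $4\varphi(1)>0.28$. The last three terms are governed by a $2\times2$ matrix of trace $1+\alpha+\theta$ and determinant $\theta$, whose least eigenvalue exceeds $0.261$. At the same point, the derivative of $\xi$ is $2\sqrt\alpha$ times the centered diagonal of $\Delta_{DD}$.

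Both derivatives change by $O(\varepsilon+\varepsilon_1)$ in operator norm when $U$ and $W^\star$ vary as allowed. For the matrix terms this follows from $\|PQ\|_F\le\|P\|\|Q\|_F$ and $\|P_D\|_F\le\sqrt n\|P\|$. The other terms act on separate rows and have Lipschitz Hessians.

For the same reasons, $\nabla\mathcal E_D$ is $C$-Lipschitz in $W^\star$. Strong convexity transfers this property to the minimizer. ∎

**Definition 6.2.** A symmetric teacher is *$\varepsilon$-regular* if $\|W^\star-I\|\le\varepsilon$ and, for every nonempty $D$:

1. The off-diagonal entries of $\bar U\bar U^\top$ and $\bar UW^\star$ together have $\ell_6$ norm at most $\varepsilon$.
2. The vector $\xi(\bar U)$ is within Euclidean distance $\varepsilon$ of a constant vector.

**Proposition 6.3.** *If $\|W^\star-I\|_F\le\varepsilon$, then $W^\star$ is $C\varepsilon$-regular. If $\|\Lambda-I\|\le\varepsilon$ and $O$ is uniformly random, then $O\Lambda O^\top$ is $C\varepsilon$-regular with probability at least $1-e^{-m}$.*

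*Proof.* The map $W^\star\mapsto\bar U$ commutes with conjugation by signed permutations that preserve $D$. At $W^\star=I$, both quantities in Definition 6.2 therefore vanish. Lemma 6.1 gives the first claim, and with it the second when $m\le2$.

For $m\ge3$, we may take $O\in SO(m)$. An $\ell$-Lipschitz function on $SO(m)$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/\ell^2}$, for an absolute $c>0$ [Mec19, Theorem 5.17].

Fix $D$. The arrays $\bar U\bar U^\top$, $\bar UW^\star$ and $\xi(\bar U)$ are $C\varepsilon$-Lipschitz in $O$, so each entry fluctuates by $O(\varepsilon/\sqrt m)$ in $L^6$. By symmetry, the off-diagonal entries have mean zero and the $\xi_j$ have equal means.

Thus the $\ell_6$ norm in Definition 6.2 and $\|\xi-\mathbb E\xi\|$ both have expectation $O(\varepsilon)$. Both are $C\varepsilon$-Lipschitz, so each exceeds a large multiple of $\varepsilon$ with probability at most $e^{-3m}$. Take a union bound over $D$. ∎

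## 7 Local Optimality of the Diffuse Neurons

**Theorem 7.1.** *If $W^\star$ is $\varepsilon$-regular and $\varepsilon$ is below an absolute constant, every stable point equals $W^\star$ up to the order and signs of its rows.*

Return to the sets $A,D$ of Section 5. Call a correlation *weak* unless it is some $G_{ii}$, or $X_{ll}$ with $l\in A$. Weak correlations are $o(1)$, and their squares have bounded row and column sums.

Let $\mathcal F$ be the sum of the $\varphi$-terms of (4.1) with weak arguments. Let $\bar a$ be the mean of $(a_i)_{i\in D}$, and put $\tilde a_i=a_i-\bar a$ for $i\in D$. Then
$$L=\mathcal E_D(V)+\tfrac{\varphi(1)}2\|\tilde a\|^2+\mathcal F(V)+\text{const}.\tag{7.1}$$

Suppose first that $D$ is empty. Both $V$ and $V^\star$ are then $I+o(1)$. A weak term with argument $\rho$ has Hessian $O(\rho^2)$ in the rows it involves, so $\nabla^2\mathcal F=o(1)$ on the segment between them. By Lemma 6.1, $L$ is strictly convex on this segment. Both endpoints are critical, so $V=V^\star$.

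From now on, assume that $D$ is nonempty. We derive a contradiction.

### 7.1 The forces on the diffuse block

For $i\in D$, let $\phi_i=\sum_jX_{ij}^4+\sum_{l\ne i}G_{il}^4=o(1)$. Define
$$Q_0=\sum_{i,j\in D}X_{ij}^4,\qquad Q_1=\sum_{i\in D}\sum_{l\ne i}G_{il}^4,\qquad Q=\sum_{i\in D}\phi_i+\|\tilde a\|^2 .$$
By Proposition 5.5, $X_{DD}$ is nearly orthogonal. Its entries are $o(1)$, so $n\ge3$ and $\frac12\le Q_0\le Q\le n$.

Put $\Gamma=V_DV_D^\top-\bar aI=o(1)$, and $f_j=V_Db_j^\star/\sqrt\alpha$ for $j\in D$. The matrix with columns $f_j$ is orthogonal up to $o(1)$, and
$$(f_j)_i=(1+o(1))X_{ij},\qquad f_j^\top\Gamma f_j=\xi_j(V).$$

With $\hat\varphi(\rho)=\rho\varphi'(\rho)-2\varphi(\rho)$, define for every neuron
$$F_i=\sqrt{a_i}\Big[\sum_{j:\,X_{ij}\text{ weak}}a_j^\star\varphi'(X_{ij})b_j^\star-\sum_{l\ne i}a_l\varphi'(G_{il})b_l\Big],$$
$$\lambda_i=2\varphi(1)a_i+\sum_ja_j^\star\hat\varphi(X_{ij})-\sum_{l\ne i}a_l\hat\varphi(G_{il}).$$
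Stationarity in $v_i$ reads
$$(M-M^\star+\lambda_iI)v_i=\begin{cases}F_i,&i\in D,\\F_i+\theta_ib_i^\star,&i\in A,\end{cases}\tag{7.2}$$
where $\theta_i=\theta+o(1)$. We have $\lambda_i=\theta+o(1)$ on $A$, and $\lambda_i=\tau+o(1)$ on $D$.

**Lemma 7.2.** *We have $\|F\|_F=o(\sqrt Q)$. The vector $\xi(V)$ is within $0.96\|\tilde a\|+o(\sqrt Q)$ of a constant vector.*

*Proof.* Multiply $V_D$ on the left by the inverse of the orthogonal polar factor of $V_{DD}$. By Proposition 5.5, this turns $V$ into some $U\in\mathcal K_D$.

Let $R$ be the Euclidean norm of the cubes of all weak correlations. Then $\|F\|_F$ and $\|\nabla\mathcal F\|_F$ are $O(R)$. By (7.1), stationarity and strong convexity,
$$0.26\|U-\bar U\|_F\le\|\nabla\mathcal E_D(U)\|_F\le(2\varphi(1)\sqrt\alpha+o(1))\|\tilde a\|+CR .$$

Correlations involving a diffuse student contribute $o(\sqrt Q)$ to $R$. The others are, up to factors $1+o(1)$, off-diagonal entries of $UU^\top$ and $UW^\star$. Compare them with the entries for $\bar U$, using $|t|^3\le|\bar t|^3+3t^2|t-\bar t|$. Regularity gives
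$$R\le o(\sqrt Q)+o(1)\|U-\bar U\|_F .$$
Together, the two inequalities yield $R=o(\sqrt Q)$. Lemma 6.1 then gives
$$\|\xi(V)-\xi(\bar U)\|\le\frac{2.01\,\tau}{0.26}\|\tilde a\|+o(\sqrt Q).$$
The coefficient is below $0.96$, and regularity finishes the proof. ∎

Let $\mu$ be $(\lambda_i)_{i\in D}$ minus its mean. Let $K$ be the $D\times D$ matrix with zero diagonal and off-diagonal entries $\sqrt{a_ia_l}\,\varphi'(G_{il})$. Define
$$J=\mathrm{diag}(\mu)+K,\qquad Y=F_DV_D^\top-\mathrm{diag}(\mu)\Gamma+\bar aK .$$
By (7.2), $Y$ is symmetric. Also $\|J\|=o(1)$, and
$$\|\mu-2\varphi(1)\tilde a\|+\|K\|_F=o(\sqrt Q).\tag{7.3}$$

The next lemma shows that an aligned student repels the diffuse neurons more than its teacher attracts them.

**Lemma 7.3.** *We have $Q=O(Q_0+Q_1+\|\tilde a\|^2)$ and*
$$\mathrm{tr}\,Y\le\tfrac\alpha6Q_0-\tfrac\alpha{12}Q_1-2\varphi(1)\|\tilde a\|^2+o(Q).$$

*Proof.* Take $i\in D$ and $l\in A$. Pair equation (7.2) for $l$ with $v_i$, pair the equation for $i$ with $v_l$, and subtract. This gives
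$$X_{il}=\big(1-\tau/\theta+o(1)\big)G_{il}+O\big(|(FV^\top)_{il}|+|(FV^\top)_{li}|\big).$$
The errors are individually $o(1)$, and their squares sum to $o(Q)$. Since $(1-\tau/\theta)^4<0.38$,
$$\sum_{i\in D,\,l\in A}X_{il}^4\le\tfrac12\sum_{i\in D,\,l\in A}G_{il}^4+o(Q).$$
This proves the first claim. For the second, substitute it into
$$\mathrm{tr}\,Y=\tfrac\alpha6\sum_{i\in D}\Big(\sum_jX_{ij}^4-\sum_{l\ne i}a_lG_{il}^4\Big)-\langle\mu,\tilde a\rangle+o(Q).\qquad∎$$

### 7.2 Second variation along rotations

For $l\in D$, let $\gamma_l=\Gamma e_l$. For $l\in A$, let $\gamma_l=V_Dv_l$. Choose a positive $\delta=o(1)$ that bounds both $\|J\|$ and the spectral norm of the matrix with rows $\gamma_l$.

Let $S$ be the entrywise square of that matrix. Its row and column sums are at most $\delta^2$, and $\|S\|_F^2=O(Q)$. For $i\in D$ and $q\in\mathbb R^D$, put
$$P_i(q)=\mu_i^2q_i^2+\sum_{l\in D}\big(S_{il}+(S^\top S)_{il}\big)q_l^2+\sum_{l\in[m]}S_{li}\langle\gamma_l,q\rangle^2 .$$
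Then
$$\sum_{i\in D}\big(P_i(q)+\langle\gamma_i,q\rangle^2\big)\le C\delta^2\|q\|^2 .\tag{7.4}$$

**Lemma 7.4.** *For all $i\in D$ and $q\in\mathbb R^D$, we have $H_i(q)+C\langle\gamma_i,q\rangle^2\ge0$, where*
$$\begin{aligned}H_i(q)={}&\|q\|^2Y_{ii}+q^\top Yq-2q_i(Yq)_i+\mu_i\,q^\top\Gamma q+\tilde a_i\,q^\top Jq+CP_i(q)\\&-0.49\,\alpha\sum_{j\in D}X_{ij}^2\big(\langle q,f_j\rangle-q_i(f_j)_i\big)^2 .\end{aligned}$$

*Proof.* Move $V_D$ along $e^{t\Omega}V_D$, with $\Omega=e_iq^\top-qe_i^\top$. Both $M$ and $\sum_la_l$ stay constant.

Regard the remaining terms of (4.1) as a function $\Psi$ of the independent variables $a_l$, $\langle v_l,v_{l'}\rangle$ for $l\ne l'$, and $\langle v_l,b_j^\star\rangle$. Then $\partial\Psi/\partial a_l=\lambda_l/2$. The first derivatives of $\Psi$ contribute
$$\tfrac12\langle\mu,\ddot a\rangle-\langle F_D,\Omega^2V_D\rangle+\langle K,\Omega V_DV_D^\top\Omega^\top\rangle=-\mathrm{tr}(Y\Omega^2)+\langle J,\Omega\Gamma\Omega^\top\rangle$$
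to $\ddot L$. This equals the first five terms of $H_i(q)$ minus $2\langle\gamma_i,q\rangle(Jq)_i$. By Cauchy–Schwarz, $(Jq)_i^2\le CP_i(q)$.

With $\Delta=\Omega V_D$, the second derivatives of $\Psi$ contribute at most
$$C\|\dot a\|^2+C\sum_{l\in D}\sum_{l'\ne l}G_{ll'}^2\langle\Delta_l,v_{l'}\rangle^2-0.49\sum_{l\in D}\sum_jX_{lj}^2\langle\Delta_l,b_j^\star\rangle^2 .$$
Here we used $\varphi''(\rho)=(\frac12+o(1))\rho^2$, and that the mixed derivatives of a weak term are $O(|\rho|^3)$.

Now substitute
$$\Delta_l=\mathbf 1_{l=i}V_D^\top q-q_lv_i,\qquad \dot a_l=2\cdot\mathbf 1_{l=i}\langle\gamma_i,q\rangle-2q_l\Gamma_{il}.$$
The two positive terms are at most $C(P_i(q)+\langle\gamma_i,q\rangle^2)$. In the negative term, keep only $l=i$ and $j\in D$. Stability gives $\ddot L\ge0$. ∎

Sum Lemma 7.4 over $i\in D$. Since $\mu$ and $\tilde a$ have mean zero, (7.4) gives
$$(n-2)\,q^\top Yq+(\mathrm{tr}\,Y+C\delta^2)\|q\|^2\ge0 .$$
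As $\mathrm{tr}\,Y\le CQ$, we conclude that
$$Y\succeq-\frac{CQ}nI,\qquad\|Y\|_*=O(Q).\tag{7.5}$$

### 7.3 Directions blocked by the neuron norms

We want to test Lemma 7.4 with $q=f_j$. The term $\langle\gamma_i,f_j\rangle^2$ is the cost of changing the norm of neuron $i$, and it can exceed the available negative curvature.

Call $(i,j)\in D\times D$ *blocked* if $|\langle\gamma_i,f_j\rangle|>\sqrt\delta\,|X_{ij}|$. Let $h_i$ be the largest blocked value of $|X_{ij}|$ in row $i$, or zero if there is none.

**Lemma 7.5.** *We have $\sum_ih_i^4=o(Q)$.*

*Proof.* We first show that
$$\sum_i|\mu_i|\,\|\gamma_i\|\,h_i=o(Q).\tag{7.6}$$
Partition the indices with $\mu_i\ne0$ into groups $I$ on which $\mu_i$ has one sign and $t<|\mu_i|\le2t$, for a dyadic $t\le1$. Put $q^{(i)}=e_i-\mathrm{sign}(\mu_i)\gamma_i/\delta$. Then $\|q^{(i)}\|\le2$ and $\sum_iq^{(i)}q^{(i)\top}\preceq4\,\mathrm{Id}$. For $i,l$ in one group,
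$$\mu_l\,q^{(i)\top}\Gamma q^{(i)}\le2t|\tilde a_i|-t\|\gamma_i\|^2/\delta .$$

Apply Lemma 7.4 to the pair $(l,q^{(i)})$, average over $l\in I$, and sum over $i\in I$. To bound $P_l+\langle\gamma_l,\cdot\rangle^2$, treat the two parts of $q^{(i)}$ separately. Use (7.4) for $\gamma_i/\delta$, and use $2(S^\top S)_{li}\le\|Se_l\|^2+\|Se_i\|^2$ for $e_i$. Writing $|Y|=(Y^2)^{1/2}$, we obtain
$$\frac t\delta\sum_{i\in I}\|\gamma_i\|^2\le\frac C{|I|}\sum_{i\in I}\|\gamma_i\|^2+C\sum_{i\in I}R_i,$$
where
$$R_i=|Y|_{ii}+q^{(i)\top}|Y|q^{(i)}+\tilde a_i^2+\mu_i^2+\|Jq^{(i)}\|^2+\|Se_i\|^2 .$$
By (7.3) and (7.5), $\sum_iR_i=O(Q)$.

If $t|I|\ge1$, the first term on the right is absorbed by the left. Since $h_i\le2\|\gamma_i\|/\sqrt\delta$, these groups together contribute $O(\sqrt\delta\,Q)$ to (7.6).

A group with $t|I|<1$ contributes at most $2t\delta|I|^{3/4}Q^{1/4}\le2\delta t^{1/4}Q^{1/4}$, by Hölder's inequality. These bounds sum to $o(Q)$ over dyadic $t$. This proves (7.6).

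Next, $V_D^\top f_j=\sqrt\alpha\,b_j^\star+o(1)$, and column $j\in D$ of $X$ has $\ell_4$ norm $o(1)$. The definition of $Y$ and Hölder's inequality therefore give
$$\tfrac\alpha6X_{ij}^3=(Yf_j)_i+\mu_i\langle\gamma_i,f_j\rangle+o(\phi_i^{3/4}).$$
In each row with a blocked entry, select one that attains $h_i$. Multiply the last identity by that $X_{ij}$ and sum over the rows.

The matrix of selected entries has at most one entry per row. Its norm is thus its largest column norm, which is at most $\max_j\|\Gamma f_j\|/\sqrt\delta\le2\sqrt\delta$. So the first term sums to $O(\sqrt\delta\|Y\|_*)=o(Q)$. The second is $o(Q)$ by (7.6), and the third is $o(Q)$ because $h_i\le\phi_i^{1/4}$. ∎

### 7.4 Proof of the main theorems

*Proof of Theorem 7.1.* For $i,j\in D$, let $p_{ij}=X_{ij}^2/\sum_{j'\in D}X_{ij'}^2$. The matrix $p$ has row sums $1$ and column sums $1+o(1)$, and $\|p\|_F^2=O(Q)$. We bound
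$$\mathcal H=\sum_{i,j\in D}p_{ij}H_i(f_j)$$
from both sides.

*Lower bound.* By Lemma 7.4, the unblocked pairs contribute at least $-C\delta Q_0$.

For the blocked pairs in row $i$, consider the quadratic form
$$z\mapsto H_i(q),\qquad q=\sum_{j\text{ blocked}}z_j\sqrt{p_{ij}}\,f_j .$$
Their contribution is the trace of this form. By Lemma 7.4, the form is nonnegative on a subspace of codimension at most one. It therefore has at most one negative eigenvalue.

For unit $z$, we have $\|q\|\le2h_i$. The first three terms of $H_i$ equal $\mathrm{tr}(\Omega^\top Y\Omega)$, so (7.5) shows that every eigenvalue is at least
$$-Ch_i^2\big(Q/n+|\mu_i|+|\tilde a_i|+\sqrt{\phi_i}\big).$$
The squares of the bracket sum over $i$ to $O(Q)$, since $Q\le n$. Cauchy–Schwarz and Lemma 7.5 now give $\mathcal H\ge-o(Q)$.

*Upper bound.* We treat the terms of $H_i$ in order.

- For $\Omega_{ij}=e_if_j^\top-f_je_i^\top$, we have $-\sum p_{ij}\Omega_{ij}^2=2I+o(1)$. The cross terms are small by the Schur test applied to the entries $p_{ij}(f_j)_i$. By (7.5), the terms containing $Y$ sum to $2\,\mathrm{tr}\,Y+o(Q)$.
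- Subtracting a constant from $\xi$ does not change $\sum p_{ij}\mu_i\xi_j$. By Lemma 7.2 and (7.3), this sum is at most $0.96\cdot2\varphi(1)\|\tilde a\|^2+o(Q)$.
- The sum $\sum p_{ij}\tilde a_if_j^\top Jf_j$ is at most $(1+o(1))\|\tilde a\|\|J\|_F=2\varphi(1)\|\tilde a\|^2+o(Q)$.
- Each part of the matrix $(P_i(f_j))_{ij}$ is a product of a matrix of spectral norm $o(1)$ and one of Frobenius norm $O(\sqrt Q)$. Hence $\sum p_{ij}P_i(f_j)=o(Q)$.
- In the negative sum of $H_i(f_j)$, keep only the index $j$. These terms total $-0.49\,\alpha Q_0+o(Q)$.

Together with Lemma 7.3, this gives
$$\mathcal H\le-\big(0.49-\tfrac13\big)\alpha Q_0-\tfrac\alpha6Q_1-0.08\,\varphi(1)\|\tilde a\|^2+o(Q)\le-cQ$$
for an absolute $c>0$. This contradicts the lower bound. Hence $D$ is empty, and that case was settled above. ∎

*Proof of Theorem 2.1.* After the normalization of Section 4.2, Proposition 6.3 shows that the teacher is $C\varepsilon_0$-regular. This holds with probability at least $1-e^{-m}$ in the first case and always in the second.

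By Theorem 7.1, every stable point is a signed permutation of the teacher, where $L=0$. Every local minimum is stable by Lemma 4.1. Any other critical point with nonzero rows is not stable, so its Hessian has a negative eigenvalue. ∎

## 8 Conclusion

For almost all well-conditioned teachers, one affine skip connection gives the ordinary squared loss of a ReLU network a benign landscape.

The constant $\varepsilon_0$ is small and we have not computed it. We do not give a convergence rate or a finite-sample version. Regularity is used only in Lemma 7.2, and we do not know whether it can be dropped. Extending Corollary 2.2 to all $m\le d$, and to wider students, remains open.

## Appendix A. Toolbox: Scalar Estimates

**Lemma A.1.** *Let $c\in[0,1]$, $s=\sqrt{1-c^2}$ and $\psi=\psi(c)$.*

*(a) We have $\psi\le(1-s)(0.571-0.237s)$, $\ s\psi\le0.108$, $\ s^2\psi\le0.058$ and $N(c)\le\min(s\psi,0.099)$.*

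*(b) The function $\zeta$ decreases from $\zeta(0)=\alpha+\theta-1<0.447$ to $\zeta(1)=0$. It exceeds $0.221$ when $s\ge0.3$, and $\zeta\ge15N^2$ everywhere.*

*(c) We have $ck'(c)-k(c)/\theta\ge\varphi'(c)$.*

*Proof.* (a) With $w=1-s$,
$$\psi=\frac{\arccos s}{\sqrt{1-s^2}}-1=\sum_{j\ge1}\frac{j!}{(2j+1)!!}\,w^j .$$
Thus $\psi/w$ is convex, with endpoint values $1/3$ and $\theta$. This gives the first bound. The series also gives
$$\psi\le\tfrac13w+\tfrac2{15}w^2+\tfrac2{35}w^3+0.047w^4 .$$
The products of this polynomial with $s$, $s^2$ and $cs$ have maxima below $0.108$, $0.058$ and $0.099$. They are attained near $s=0.43$, $0.63$ and $0.38$, respectively. For $c^2\le1/2$, use $s\ge1/2$ and $\psi/2<0.056$.

(b) We have
$$\zeta=\theta-1+\Big(\frac1\theta-1\Big)\psi+\frac s{\theta(1+s)} .$$
Every nonconstant coefficient of its expansion in $w$ is negative, because $j!/(2j+1)!!\le2^{-j}$ and $1/\theta-1<\alpha$. So $\zeta$ is increasing and concave in $s$.

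At $s=0.3$ it equals $0.2211\ldots$, whence $\zeta\ge\min(0.73s,0.221)$. By (a), $N^2\le0.01$ and $N^2\le0.571^2s^2(1-s)^2\le0.0484s$. The claim follows.

(c) Write $\varphi=\sum_{j\ge2}\varphi_jc^{2j}$. The inequality is equivalent to
$$\sum_{j\ge2}\varphi_j\big(1+c+\dots+c^{2j-3}-2j\theta c^{2j-3}\big)\ge0 .$$
Every term with $j\ge3$ is nonnegative. The terms $j=2,3,4$ are at least $-0.012c^4$, $0.007c^4$ and $0.007c^4$, respectively. ∎
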